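# Exponent Sets of Hadamard Powers of Hurwitz-Stable Polynomials: Prescribed Gaps and Quadratically Many Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polynomial $f$ with positive coefficients, let $\mathcal P(f)$ be the set of all $p>0$ for which the $p$-th Hadamard power of $f$ is Hurwitz stable. The question of which sets occur as $\mathcal P(f)$ is studied. There is an absolute constant $\rho>1$ such that, for every $s>0$, removing any $m$ disjoint closed subintervals of $(s,\rho s]$ from $(s,\infty)$ gives such a set. Degree $5m+4$ suffices, and degree at least $2m+3$ is necessary for almost all choices of the endpoints. Up to translation, the nonempty exponent sets of polynomials of degree at least four are therefore exactly the finite unions of open intervals that are bounded below and unbounded above. Finally, if the positions of the gaps are not prescribed, their number can grow quadratically: some stable polynomial of degree $n$ has at least $\lfloor (n-1)/8\rfloor\lfloor (n-1)/24\rfloor$ gaps.

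## 1. Introduction and Preliminaries

A real polynomial is *stable* if each of its zeros has negative real part. We consider polynomials
$$f(x)=\sum_{k=0}^n a_kx^k,\qquad a_0,\dots,a_n>0,$$
and write $H_n$ for the stable ones of degree $n$. The *Hadamard product* $f\circ g$ is formed by multiplying corresponding coefficients. The *Hadamard powers* and the *exponent set* of $f$ are
$$f^{[p]}(x)=\sum_{k=0}^n a_k^{\,p}x^k,\qquad \mathcal P(f)=\{p>0: f^{[p]}\in H_n\}.$$
We do not require $f$ itself to be stable. Since $\mathcal P(f^{[q]})=q^{-1}\mathcal P(f)$, this only affects the scale of a nonempty exponent set. A *gap* is a bounded component of $\mathbb R\setminus\mathcal P(f)$.

By the theorem of Garloff and Wagner [7], $f,g\in H_n$ implies $f\circ g\in H_n$. Hence $\mathcal P(f)$ is closed under addition. Białas and Białas-Cież [3] showed that noninteger exponents $p>1$ can destroy stability. Białas, Białas-Cież, and Kudra [4] proved that this does not happen up to degree five, and found a polynomial of degree six with a gap. Alseidi, Alsaidi, and Garloff [1] then settled degree five: for $f\in H_5$, one has $\mathcal P(f)=(p_*(f),\infty)$ with $0<p_*(f)<1$.

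Similar sets appear for other notions of positivity. Baslingker and Dan [2] showed that the exponent set of a positive semidefinite matrix can contain arbitrarily many separate intervals. Thresholds of totally positive matrices are studied in [5], and real-rootedness of the Hadamard powers of $(1+x)^n$ in [9]. For stable polynomials, we know of no earlier result on which sets occur beyond degree six, or on how the number of gaps grows.

We address both questions. Theorem 2.4 shows that, within a fixed factor $\rho>1$ of $\inf\mathcal P(f)$, any finite system of gaps can be prescribed exactly, at a cost of five degrees per gap. This classifies the exponent sets up to translation. Theorem 3.4 gives stable polynomials of degree $n$ with at least $n^2/192-O(n)$ gaps, although $\mathcal P(f)$ depends on only $n-2$ parameters. By contrast, an affine family $f_0+tf_1$ has only $O(n)$ stability intervals [8].

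We use three classical facts; see [6, Chapter XV] and [10, Part V].

* **Hurwitz determinants.** The determinants $\Delta_k(f)=\det(a_{2j-i})_{i,j=1}^k$, $1\le k\le n$, are positive if $f$ is stable. If $f$ has a pair of purely imaginary zeros, then $\Delta_{n-1}(f)=0$.
* **The Hermite–Biehler theorem.** Put $P(y)=\sum_k(-1)^ka_{2k}y^k$ and $Q(y)=\sum_k(-1)^ka_{2k+1}y^k$. Call $f$ *regular* if each of $P$ and $Q$ has only simple positive zeros. Denote those of $P$ by $y_0<y_2<\cdots$ and those of $Q$ by $y_1<y_3<\cdots$. Then $f$ is stable if and only if it is regular and $y_0<y_1<\dots<y_{n-2}$.
* **Descartes' rule.** A nonzero sum $\sum_i c_iq_i^{\,p}$ with $0<q_1<q_2<\cdots$ has at most as many real zeros $p$ as $(c_i)$ has sign changes.

Both constructions separate zeros into groups of very different size. This is the classical Newton polygon device, familiar also from Viro's patchworking.

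Section 2 treats prescribed gaps, Section 3 proves the quadratic lower bound, and Section 4 lists what remains open.

## 2. Main Results

We first produce one prescribed gap in degree six and then join several such polynomials.

### 2.1 Reduction to Blocks of Low Degree

**Lemma 2.1.** *Let $n\ge4$ and $\mathcal P(f)\neq\emptyset$. Then*
$$\mathcal P(f)=(s,\infty)\setminus\bigcup_{i=1}^m[\alpha_i,\beta_i],\qquad 0<s<\alpha_1\le\beta_1<\dots<\alpha_m\le\beta_m, \tag{1}$$
*with $0\le m<4^n$. All endpoints are zeros of $p\mapsto\Delta_{n-1}(f^{[p]})$.*

*Proof.* The set $\mathcal P(f)$ is open. Its infimum is positive because $1+x+\dots+x^n$ has the zero $e^{2\pi i/(n+1)}$ in the open right half-plane. At a boundary point, $f^{[p]}$ has a pair of purely imaginary zeros, so $\Delta_{n-1}(f^{[p]})=0$. This determinant is an exponential sum in $p$ with at most $\binom{2n-1}{n}<4^n$ terms, and it is positive on $\mathcal P(f)$. Hence there are fewer than $4^n$ boundary points. Being closed under addition, $\mathcal P(f)$ is unbounded. ∎

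Introduce the ratios
$$x_k=\frac{a_k}{a_{k+2}}\quad(0\le k\le n-2),\qquad \lambda_k=\frac{x_{k-1}}{x_k}=\frac{a_{k-1}a_{k+2}}{a_ka_{k+1}}\quad(1\le k\le n-2).$$
For $n=5$, the $\lambda_k$ are the three parameters used in [1]. We have
$$\frac{P(y)}{a_0}=1-\frac y{x_0}+\frac{y^2}{x_0x_2}-\cdots,\qquad \frac{Q(y)}{a_1}=1-\frac y{x_1}+\frac{y^2}{x_1x_3}-\cdots .$$
Thus $\lambda=(\lambda_k)$ determines $P$ and $Q$ up to positive factors and a common dilation of $y$, and we may speak of regular and stable vectors. Every positive vector $\lambda$ belongs to a monic polynomial $f$, and $f^{[p]}$ has the vector $\lambda^p=(\lambda_k^p)$. The empty vector corresponds to degree two and is regular.

On the open set of regular vectors, define the smooth functions
$$h_k(\lambda)=\ln(y_k/y_{k-1}),\qquad 1\le k\le n-2 .$$
A regular vector is stable if and only if all $h_k$ are positive.

**Lemma 2.2.** *Let $\mu_0,\dots,\mu_r$ be vectors, possibly empty, ranging over compact sets of regular vectors. For small $\theta>0$, the vector*
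$$\lambda=(\mu_0,\theta,\mu_1,\theta,\dots,\theta,\mu_r)$$
*is regular. Moreover:*

*(i) if position $k$ holds one of the entries $\theta$, then $h_k(\lambda)\to+\infty$ uniformly as $\theta\to0$;*

*(ii) if position $k$ holds the $l$-th entry of $\mu_\nu$, then $h_k(\lambda)$ extends smoothly in all variables to $\theta=0$, where it equals $h_l(\mu_\nu)$.*

*Proof.* Let $\mu_\nu=(\lambda_{i+1},\dots,\lambda_j)$, and dilate $y$ so that $x_i=1$. One of $P,Q$ has a term with coefficient $\pm a_i$, and the other has a term with coefficient $\pm a_{i+1}$. Divide each polynomial by that term. This gives two Laurent polynomials in $y$ whose coefficients are smooth in $\mu_0,\dots,\mu_r$ and polynomial in $\theta$.

The numbers $x_k$ for $k<i$ and $1/x_k$ for $k>j$ all contain a factor $\theta$. At $\theta=0$, the two Laurent polynomials therefore reduce to the polynomials $P,Q$ of $\mu_\nu$. By the Implicit Function Theorem, their $j-i+1$ simple positive zeros continue smoothly in $\theta$.

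Summing over all blocks, we obtain $n-1$ zeros, which are all the zeros of $P$ and $Q$. In the original variable, the zeros from consecutive blocks differ by a factor of order $1/\theta$. Hence the zeros from $\mu_\nu$ are $y_i,\dots,y_j$, and both assertions follow. ∎

To include gaps consisting of one point, we use the divided differences $u[\alpha]=u(\alpha)$, $u[\alpha,\beta]$, and $u[\alpha,\beta,p]$, with coinciding nodes allowed. The last two are averages of $u'$ and $u''/2$. If $u[\alpha]=u[\alpha,\beta]=0$, then
$$u(p)=(p-\alpha)(p-\beta)\,u[\alpha,\beta,p]. \tag{2}$$
A solution of a square system of equations is *nondegenerate* if its Jacobian matrix is invertible. Such solutions persist under $C^1$-small perturbations.

**Lemma 2.3.** *There is an absolute constant $\rho\in(1,2)$ with the following property. For $1<\alpha\le\beta\le\rho$, there is a smooth family $\mu(\xi)\in(0,\infty)^4$, defined near some $\xi^*\in\mathbb R^2$, such that, with $u(p,\xi)=h_1(\mu(\xi)^p)$:*

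*(i) for $1\le p\le4$, the vector $\mu(\xi^*)^p$ is regular and has $h_2,h_3,h_4>0$;*

*(ii) $\xi^*$ is a nondegenerate solution of $u[\alpha]=u[\alpha,\beta]=0$;*

*(iii) $u[\alpha,\beta,p]>0$ for $\xi=\xi^*$ and $1\le p\le4$.*

*Proof.* Put $w=2/9$. For $p\ge1$, the polynomial
$$Q(y)=1-y+w^py^2$$
has zeros $y_1(p)\le\frac32$ and $y_3(p)\ge3$, with equality at $p=1$, and $y_1'(p)<0$. Let $\kappa=-y_1'(1)$. For large $L$ and $\xi=(\sigma,\gamma)\in R=[-3,1]\times[\frac14,2]$, put
$$\varepsilon=e^{-L},\qquad C=\frac{\gamma L}{6\kappa},\qquad A=\frac C2+\frac\sigma6,\qquad a=e^{-\varepsilon A},\qquad c=e^{-\varepsilon C},$$
and let $\mu(\xi)=(a,\ w/c,\ c,\ \varepsilon c)$. With $x_1=1$, the two polynomials belonging to $\mu(\xi)^p$ are $Q$ and
$$P(y)=a^p-y+c^{-p}w^py^2-\varepsilon^pw^{2p}y^3 .$$
At a zero $y$ of $Q$ we have $w^py^2=y-1$, and so
$$-P(y)=(1-a^p)-(c^{-p}-1)(y-1)+\varepsilon^p\frac{(y-1)^2}{y}.$$
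Expanding $a^p$ and $c^{-p}$ gives
$$-\frac{6P(y)}{\varepsilon p}=\sigma+\frac{\gamma L}{\kappa}\Bigl(\frac32-y\Bigr)+e^{-L(p-1)}\frac{6(y-1)^2}{py}+O(L^2e^{-L}). \tag{3}$$
The error estimate is uniform for $(p,\xi)\in[1,4]\times R$, and it also holds for the derivatives of order at most two.

For large $L$, formula (3) gives $P(y_3)>0$. Also $P(2)<0$, because $Q(2)\le-\frac19$ and $P(2)-Q(2)\to0$. Since $P(0)>0$ and the leading coefficient of $P$ is negative, $P$ has three simple positive zeros, and
$$\max(y_0,y_1)<2<y_2<y_3<y_4 .$$
This proves (i) for every $\xi\in R$.

Let $g(p,\xi)$ be the left side of (3) at $y=y_1(p)$. The value $-P(y_1)$ is a positive multiple of $(y_1-y_0)(y_2-y_1)(y_4-y_1)$. Hence $u=vg$ with a smooth function $v>0$. By the product rule for divided differences, it suffices to prove (ii) and (iii) for $g$.

By (3), as $L\to\infty$,
$$G_L(\tau,\xi):=g(1+\tau/L,\xi)\longrightarrow G(\tau,\xi):=\sigma+\gamma\tau+e^{-\tau}\quad\text{in } C^2([0,16]\times R).$$
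For $0\le\tau_1\le\tau_2\le1$, the system $G[\tau_1]=G[\tau_1,\tau_2]=0$ is affine in $\xi$ with matrix $\left(\begin{smallmatrix}1&\tau_1\\0&1\end{smallmatrix}\right)$. Its solution lies in $[-2,0]\times[e^{-1},1]$, a compact subset of the interior of $R$. Therefore, for all $L$ above a bound independent of $\tau_1,\tau_2$, the system $G_L[\tau_1]=G_L[\tau_1,\tau_2]=0$ has a nondegenerate solution $\xi^*$ in the interior of $R$.

For large $L$ we also have $\partial_\tau^2G_L>0$ on $[0,16]\times R$. For $1+16/L\le p\le4$, formula (3) and the monotonicity of $y_1$ give
$$g(p,\xi)\ge\sigma+16\gamma-o(1)\ge1-o(1)>0 .$$
Fix one sufficiently large $L$, put $\rho=1+1/L$, and take $\tau_1=L(\alpha-1)$ and $\tau_2=L(\beta-1)$. Then (ii) holds. Assertion (iii) follows from convexity for $p\le1+16/L$, and from (2) for larger $p$. ∎

### 2.2 The Realization Theorem

**Theorem 2.4.** *Let $\rho$ be the constant of Lemma 2.3. Let $S$ be a set of the form (1) with any number $m\ge0$ of gaps, all contained in $(s,\rho s]$. For every $n\ge5m+4$, there is a monic polynomial $f$ of degree $n$ with positive coefficients such that*
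$$\mathcal P(f)=S .$$

*Proof.* By scaling, we may assume $s=1$.

*The blocks.* For $1\le i\le m$, let $\mu_i(\xi_i)$, $\xi_i^*$, and $u_i$ be given by Lemma 2.3 for $[\alpha_i,\beta_i]$. To produce the endpoint $1$, use $\mu_0(\zeta)=(\zeta,\frac13)$ with $\zeta$ near $\frac23$. The polynomials of $\mu_0(\zeta)^p$ are $\zeta^p-y+3^{-p}y^2$ and $1-y$. For $p\ge1$, this vector is regular and $y_2>3^p/2>y_1$. Hence $h_2>0$, and $u_0=h_1(\mu_0(\zeta)^p)$ is a smooth positive multiple of $1-\zeta^p-3^{-p}$. In particular, $\zeta=\frac23$ is a nondegenerate solution of $u_0[1]=0$, and at this solution $u_0[1,p]>0$ on $[1,4]$.

By continuity, the regularity and the strict inequalities for all $m+1$ blocks hold on $I=[p_0,4]$ for some $p_0\in(0,1)$.

*Joining the blocks.* Consider
$$\lambda=\bigl(\mu_0(\zeta),\theta,\mu_1(\xi_1),\theta,\dots,\theta,\mu_m(\xi_m),\theta,\dots,\theta\bigr),$$
with $n-5m-4$ final entries $\theta$, each followed by an empty block. Let $U_i$ be the function $h_k(\lambda^p)$, where $k$ is the first position of $\mu_i$. As $\theta\to0$, the function $\theta^p$ tends to zero on $I$ with all its $p$-derivatives. By Lemma 2.2, $U_i\to u_i$ in $C^2$ as functions of $p$ and the parameters. For small $\theta$, the $2m+1$ equations
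$$U_0[1]=0,\qquad U_i[\alpha_i]=U_i[\alpha_i,\beta_i]=0\quad(1\le i\le m)$$
therefore have a solution $(\zeta,\xi_1,\dots,\xi_m)$ tending to $(\frac23,\xi_1^*,\dots,\xi_m^*)$. Let $f$ be a monic polynomial belonging to the resulting vector $\lambda$.

*Exponents in $I$.* For small $\theta$ and all $p\in I$, the vector $\lambda^p$ is regular. Moreover, $U_0[1,p]$, all $U_i[\alpha_i,\beta_i,p]$, and all the remaining $h_k(\lambda^p)$ are positive. Thus $U_0$ has the sign of $p-1$, and by (2), $U_i$ has the sign of $(p-\alpha_i)(p-\beta_i)$. Hence $\mathcal P(f)\cap I=S\cap I$.

*Large exponents.* The set $\mathcal P(f)$ contains $[2,4]$ and is closed under addition, so it contains $[2,\infty)$.

*Small exponents.* For $n\ge5$,
$$\frac{\Delta_3(f^{[p]})}{(a_1a_2a_3)^p}=1-\zeta^p-3^{-p}+(\zeta\theta/3)^p .$$
By Descartes' rule, this function has at most two real zeros, and one of them is $p=0$. For small $\theta$, it is negative at $p_0$. It tends to $1$ as $p\to\infty$, so its other zero exceeds $p_0$. It is therefore negative on $(0,p_0]$. For $n=4$, the last term is absent and the same conclusion follows by monotonicity. Hence $\mathcal P(f)\cap(0,p_0]=\emptyset$. ∎

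**Corollary 2.5.** *For a nonempty set $U\subset\mathbb R$, the following are equivalent.*

*(i) Some translate of $U$ is the exponent set of a polynomial of degree at least four.*

*(ii) $U$ is a finite union of open intervals, bounded below and unbounded above.*

*(iii) $U+c$ is the exponent set of a polynomial of degree at least four for all large $c$.*

*Proof.* Lemma 2.1 shows that (i) implies (ii). Theorem 2.4 shows that (ii) implies (iii), because $(\beta_m+c)/(s+c)\to1$. Clearly (iii) implies (i). ∎

**Remark 2.6.** Theorem 2.4 fails for any constant $\rho>2$, since $(1,\infty)\setminus\{\rho\}$ is then not closed under addition.

Its degree bound is optimal up to a constant factor: almost every tuple $(s,\alpha_1,\beta_1,\dots,\alpha_m,\beta_m)$ requires $n\ge2m+3$. To see this, let $f_\lambda$ be the polynomial with vector $\lambda$ and $a_0=a_1=a_2=1$. Each endpoint of $\mathcal P(f_\lambda)$ is a simple zero of some $p$-derivative of $\Delta_{n-1}(f_\lambda^{[p]})$, possibly of order zero. For each of the countably many choices of these orders, the Implicit Function Theorem shows that the pairs consisting of $\lambda$ and $2m+1$ such simple zeros form a manifold of dimension $n-2$. Its projection to $\mathbb R^{2m+1}$ has measure zero if $n-2<2m+1$.

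**Example 2.7.** Let $2\le k\le l<\rho k$ be integers, and let $J\subset\{k,\dots,l\}$ be arbitrary. Apply Theorem 2.4 with $s=1/(\rho k)$ and the one-point gaps $\{1/j\}$, $j\in J$. This gives a stable polynomial whose $j$-th Hadamard root, for $j\le l$, is unstable exactly when $j\in J$. In particular, for all large $k$, a stable polynomial can have a stable $(k+1)$-st root and an unstable $k$-th root. By [1], this is impossible in degree five.

## 3. Quadratic Growth of the Number of Gaps

By Remark 2.6, only linearly many gaps can be placed freely. To obtain more, we let the same zeros cross the imaginary axis repeatedly. We start with $m$ pairs of zeros on the axis at $p=1$. Twelve additional coefficients then make these pairs enter the right half-plane one after another, within a very short range of exponents. The step can be repeated in ever shorter ranges closer to $p=1$.

Fix $m\ge1$ and put $r_j=1+j\eta$ for $1\le j\le m$, where $\eta>0$ is chosen below. For integers $M,N\ge0$, numbers $b_k>0$, and real numbers $c_k$, consider the Laurent polynomials
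$$B_t(y)=\sum_{k=-M}^N(-1)^kb_k^{1+t}y^k,\qquad W_t(y)=\sum_{k=-M}^N(-1)^kc_kb_k^{\,t}y^k .$$
The pair $(B,W)$ is determined by $B_0$ and $W_0$. We call it *admissible* on $[0,t_0]$ if:

(a) $B_t$ has $M+N$ distinct positive zeros for each $t\in[0,t_0]$;

(b) $B_0(r_j)=W_0(r_j)=0$ and $B_0'(r_j)>0$ for $1\le j\le m$;

(c) for each $t\in[0,t_0]$, we have $W_t/B_t'>0$ at every zero of $B_t$ other than $r_1(t),\dots,r_m(t)$.

Here $r_j(t)$ is the smooth branch of zeros of $B_t$ with $r_j(0)=r_j$. Put
$$\ell_j(t)=W_t(r_j(t)),\qquad \ell(t)=\min_j\ell_j(t).$$

**Lemma 3.1.** *Let $(B,W)$ be admissible, let $X\subset[0,t_0]$ be a finite set on which $\ell\ne0$, and let $n\ge2(M+N)+1$. There is a polynomial $f$ of degree $n$ with positive coefficients such that, for $t\in X$,*
$$1+t\in\mathcal P(f)\iff\ell(t)>0 .$$

*Proof.* For $n=2(M+N)+1$, take $a_{2(k+M)}=b_k$ and $a_{2(k+M)+1}=b_k-\varepsilon c_k$ with small $\varepsilon>0$. The polynomials belonging to $f^{[1+t]}$ are
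$$P=(-y)^MB_t,\qquad Q=(-y)^M\bigl(B_t-\varepsilon(1+t)W_t+O(\varepsilon^2)\bigr).$$
Thus $f^{[1+t]}$ is regular, and
$$y_{2i+1}=y_{2i}+\varepsilon(1+t)\frac{W_t(y_{2i})}{B_t'(y_{2i})}+O(\varepsilon^2).$$
By (a) and (b), $B_t'(r_j(t))>0$. For small $\varepsilon$ and $t\in X$, it follows that all $h_k$ are positive if $\ell(t)>0$, and that some $h_k$ is negative if $\ell(t)<0$. For larger $n$, append empty blocks by Lemma 2.2. ∎

The next lemma adds one term at each end of $B$ and $W$. For integers $k\ne0$, write
$$\varphi_k(y)=(-1)^k\operatorname{sgn}(k)\,y^k .$$

**Lemma 3.2.** *Let $(B,W)$ be admissible on $[0,t_0]$, and put $k_+=N+1$, $k_-=-M-1$. Fix weights $g_\pm>0$, and let each of the rates $\Lambda_\pm$ be either $\Lambda$ or $\Lambda^2$. Define a new pair by*
$$\tilde B_0=\Bigl(1-\frac{e^{-\Lambda_+}y}{b_N}\Bigr)\Bigl(1-\frac{e^{-\Lambda_-}}{b_{-M}\,y}\Bigr)B_0,\qquad \tilde W_0=W_0-\frac1\Lambda\Bigl(\frac{g_+y}{b_N}-\frac{g_-}{b_{-M}\,y}\Bigr)B_0 .$$
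*It is admissible on $[0,t_0]$ for large $\Lambda$. As $\Lambda\to\infty$:*

*(i) $\tilde\ell_j\to\ell_j$ uniformly on $[0,t_0]$;*

*(ii) if both rates equal $\Lambda$, then $\tilde\ell_j'(0)\to\ell_j'(0)-\sum_\pm g_\pm\varphi_{k_\pm}(r_j)$;*

*(iii) for fixed $\tau>0$,*
$$\Lambda\,\tilde\ell_j(\tau/\Lambda)\longrightarrow\tau\,\ell_j'(0)+\sum_\pm g_\pm(E_\pm-1)\,\varphi_{k_\pm}(r_j),$$
*where $E_\pm=e^{-\tau}$ if $\Lambda_\pm=\Lambda$, and $E_\pm=0$ if $\Lambda_\pm=\Lambda^2$.*

*Proof.* All $\tilde b_k$ are positive, and $\tilde b_{k_\pm}=e^{-\Lambda_\pm}$. For $-M\le k\le N$, we have $\tilde b_k\to b_k$ and $\tilde c_k\to c_k$. Hence $\tilde B\to B$ with all derivatives, uniformly on compact subsets of $[0,t_0]\times(0,\infty)$. Each branch of zeros of $B_t$ is thus the $C^1$-limit of a branch of zeros of $\tilde B_t$. Furthermore,
$$\tilde W_t(y)=V_t(y)+\frac1\Lambda\sum_\pm g_\pm e^{-\Lambda_\pm t}\varphi_{k_\pm}(y), \tag{4}$$
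where $V_t$ collects the terms with $-M\le k\le N$, and $V\to W$ in the same sense. This proves (i), as well as (c) along the old branches. Condition (b) follows from the definitions of $\tilde B_0$ and $\tilde W_0$.

There are two further zeros. Substitute $y=ve^{\Lambda_+(1+t)}$. Uniformly for $t\in[0,t_0]$ and $v$ in compact subsets of $(0,\infty)$,
$$(-y)^{-N}\tilde B_t(y)\to b_N^{1+t}-v,\qquad (-y)^{-N}\tilde W_t(y)=O(1)-\frac{g_+e^{\Lambda_+}}{\Lambda}\,v .$$
The first limit also holds for the $v$-derivative. So $\tilde B_t$ has a large simple zero, at which $\tilde B_t'$ and $\tilde W_t$ both have the sign $(-1)^{N+1}$. Similarly, the substitution $y=e^{-\Lambda_-(1+t)}/v$ gives
$$(-y)^{M}\tilde B_t(y)\to b_{-M}^{1+t}-v,\qquad (-y)^{M}\tilde W_t(y)=O(1)+\frac{g_-e^{\Lambda_-}}{\Lambda}\,v .$$
This yields a small simple zero, at which both have the sign $(-1)^M$. Thus (a) and (c) hold.

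Finally, evaluate (4) at $\tilde r_j(t)$. The function $V_t(\tilde r_j(t))$ tends to $\ell_j(t)$ in $C^1[0,t_0]$, and $\tilde r_j(0)=r_j$. Differentiating at $t=0$ gives (ii). Since $\tilde\ell_j(0)=0$, forming $\Lambda\bigl(\tilde\ell_j(\tau/\Lambda)-\tilde\ell_j(0)\bigr)$ gives (iii). ∎

Because the $r_j$ are close together, six new terms suffice to control all $m$ functions $\ell_j$.

**Lemma 3.3.** *Let $k_1<k_2<k_3<k_4$ be nonzero integers such that the signs of $\varphi_{k_1}(1),\dots,\varphi_{k_4}(1)$ alternate, and let $k\ne l$ be integers. For every sufficiently small $\eta>0$, there are $g_0,\dots,g_4>0$ and $0<\tau_1<\dots<\tau_{2m+1}$ such that, with*
$$F(r,\tau)=-\tau\sum_{i=1}^4g_i\varphi_{k_i}(r)+(e^{-\tau}-1)r^k+g_0r^l,$$
*the number $\min_jF(r_j,\tau_\nu)$ is positive for odd $\nu$ and negative for even $\nu$.*

*Proof.* Define $T(r)$ near $r=1$ by $T(1)=1$ and
$$1-(1+T)e^{-T}=(1-2/e)\,r^{l-k}.$$
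Then $\omega:=T'(1)=(e-2)(l-k)\neq0$. We choose $g_1,\dots,g_4$, independently of $\eta$, such that
$$-\sum_{i=1}^4g_i\varphi_{k_i}(r)=r^ke^{-T(r)}+O(|r-1|^3). \tag{5}$$
Real solutions exist because any three of the vectors $(1,k_i,k_i^2)$ are independent. The linear relation among all four has the coefficients $1/\prod_{j\ne i}(k_i-k_j)$, whose signs alternate. Adding a suitable multiple of this relation therefore makes all $g_i$ positive.

Put $g_0=1-2/e-\omega^2\eta^2/(16e)$. Let $T=T(r_j)$ and $\tau=1+\omega\eta z$ with $0\le z\le m+1$. Then $\tau-T=\omega\eta(z-j)+O(\eta^2)$, and (5) gives
$$\begin{aligned}
r_j^{-k}F(r_j,\tau)&=e^{-\tau}-e^{-T}+e^{-T}(\tau-T)-\frac{\omega^2\eta^2}{16e}+O(\eta^3)\\
&=\frac{\omega^2\eta^2}{2e}\Bigl((z-j)^2-\frac18\Bigr)+O(\eta^3).
\end{aligned}$$
For small $\eta$, this is negative at $z=j$ and positive at every half-integer $z$. Take for the $\tau_\nu$ the values belonging to $z=\frac12,1,\frac32,\dots,m+\frac12$, in increasing order. ∎

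**Theorem 3.4.** *Let $m,K\ge1$ be integers, let $n\ge4m+12K+1$, and let $\delta>0$. There is $f\in H_n$ whose exponent set has at least $mK$ gaps inside $(1,1+\delta)$. In particular, some $f\in H_n$ has at least*
$$\Bigl\lfloor\frac{n-1}{8}\Bigr\rfloor\Bigl\lfloor\frac{n-1}{24}\Bigr\rfloor$$
*gaps.*

*Proof.* We start with $M=0$ and $N=2m$, and apply Lemma 3.2 in $K$ rounds of three steps each. The $i$-th step overall introduces the monomials
$$\varphi_{2m+i}(y)=(-1)^iy^{2m+i},\qquad\varphi_{-i}(y)=-(-1)^iy^{-i}.$$
In each round, the first two steps supply four exponents $k_1<\dots<k_4$ whose monomials have alternating signs. The third supplies exponents $k,l$ with $\varphi_k(y)=y^k$ and $\varphi_l(y)=-y^l$. These exponents depend only on $m$ and the round. We can therefore fix $\eta$ in advance so that Lemma 3.3 applies in all $K$ rounds.

The initial pair is
$$B_0(y)=\prod_{j=1}^m(y-r_j)\bigl(y-r_j+\tfrac\eta2\bigr),\qquad W_0(y)=\sum_{j=1}^m\frac{B_0(y)}{y-r_j+\frac\eta2}.$$
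It satisfies (b), and $W_0/B_0'=1$ at the zeros $r_j-\frac\eta2$. Hence it is admissible on $[0,t_0]$ for some $t_0\in(0,\delta)$.

Suppose that the earlier rounds have produced an admissible pair and a finite set $X\subset(0,t_0)$ on which $\ell\ne0$. Initially $X$ is empty. Take $g_i$, $\tau_\nu$, and $F$ from Lemma 3.3 for the present round, and let $d_j=\ell_j'(0)$. Choose $\Gamma>0$ so large that the numbers
$$\min_j\bigl(\tau_\nu d_j+\Gamma F(r_j,\tau_\nu)\bigr),\qquad1\le\nu\le2m+1, \tag{6}$$
have the signs $+,-,+,\dots,-,+$.

In the first two steps, use equal rates and give $k_i$ the weight $\Gamma g_i$. Choose $\Lambda$ large in the first step, and then large in the second. By Lemma 3.2(ii), the new derivatives at $t=0$ are as close as we wish to
$$d_j-\Gamma\sum_{i=1}^4g_i\varphi_{k_i}(r_j).$$
In the third step, give $k$ the weight $\Gamma$ and the rate $\Lambda$, and give $l$ the weight $\Gamma g_0$ and the rate $\Lambda^2$. By Lemma 3.2(iii), the new values $\Lambda\,\ell(\tau_\nu/\Lambda)$ can be made as close as we wish to the numbers (6). Hence they have the same signs.

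By Lemma 3.2(i), all three steps can be made to preserve the signs of $\ell$ on $X$. For large $\Lambda$, the points $\tau_\nu/\Lambda$ lie in $(0,t_0)$ and below all points of $X$. Adding them to $X$ completes the round.

After $K$ rounds, $M+N=2m+6K$. The function $\ell$ is negative at $mK$ points of $X$, and each of these has two neighbors in $X$ at which $\ell$ is positive. Lemma 3.1 gives a polynomial $f$ of degree $n$ with at least $mK$ gaps between $q=1+\min X\in\mathcal P(f)$ and $1+t_0$. Then $f^{[q]}$ is stable and has at least $mK$ gaps in $(1,1+\delta)$.

For the last assertion, take $m=\lfloor(n-1)/8\rfloor$ and $K=\lfloor(n-1)/24\rfloor$. There is nothing to prove if $K=0$. ∎

## 4. Conclusion

The half-line structure of degree five gives way to arbitrary finite patterns in higher degree. Within a fixed factor $\rho$ of the infimum of the exponent set, any $m$ gaps can be prescribed in degree $5m+4$. Without prescribed positions, the maximal number $G(n)$ of gaps in degree $n\ge4$ satisfies
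$$\Bigl\lfloor\frac{n-1}{8}\Bigr\rfloor\Bigl\lfloor\frac{n-1}{24}\Bigr\rfloor\le G(n)<4^n .$$

Two questions remain open. First, the classification is complete only up to translation. The proof gives no numerical value for $\rho$, and we know only that the supremum of the admissible constants lies in $(1,2]$. Second, we have no polynomial upper bound for $G(n)$. It is natural to ask whether $G(n)=O(n^2)$.
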